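# Hopfield energies reachable in K passes with subquadratic memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be an $m\times n$ standard Gaussian matrix with $m/n\to\alpha\in(0,\infty)$. The positive and negative Hopfield forms ask for the largest and the smallest value of $\|Hx\|_2$ over scaled sign vectors $x$. Stojnic bounded both with a greedy algorithm that reads each column once. We determine how far these bounds can be improved by algorithms that read the columns in order a fixed number $K$ of times and keep $o(n^2)$ bits, with no limit on computation. For both forms we give a variational formula for the optimal limiting value, and $O(n\log n)$ bits suffice to come within any fixed $\epsilon$ of it. For $K=1$ the greedy algorithm is exactly optimal. For the positive form, the $K$-pass value approaches its limit at the exact rate $1/K$, so the ground state is missed by at least order $1/K$. For the negative form at small $\alpha$, every fixed number of passes stays above order $\alpha/\sqrt{\log(1/\alpha)}$, although the true minimum is exponentially small in $1/\alpha$.

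**Index Terms:** Hopfield models; ground state energy; streaming algorithms; memory lower bounds.

## 1 Introduction

Throughout, $H$ is an $m\times n$ matrix with i.i.d. standard normal entries, $m/n\to\alpha\in(0,\infty)$, and "w.h.p." means with probability tending to one as $n\to\infty$. The ground state energies of the positive and negative Hopfield forms, in their square root versions, are

$$\xi_p=\max_{x\in\{\pm1/\sqrt n\}^n}\|Hx\|,\qquad \xi_n=\min_{x\in\{\pm1/\sqrt n\}^n}\|Hx\|.$$

Stojnic [16] used Gaussian comparisons to place $\xi_p/\sqrt n$ asymptotically between $\sqrt\alpha+0.763$ and $\sqrt\alpha+\sqrt{2/\pi}$, and $\xi_n/\sqrt n$ above $\sqrt\alpha-\sqrt{2/\pi}$. These estimates were sharpened in [17, 18]. Variational formulas for Hopfield and related models have recently been given in [1, 5, 15].

The paper [16] also gives algorithmic bounds. Its greedy algorithm reads the columns one at a time and gives each the sign that makes the current signed sum longest (shortest, for the negative form). At $\alpha=1$ it reaches about $1.589$ and $0.554$. It uses one pass and stores only $O(n)$ numbers. We ask what can be gained from more memory, more passes, unlimited computation, and the freedom to revise signs.

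A *$K$-pass algorithm* reads the columns $h_1,\dots,h_n$ in this order $K$ times. Between columns it keeps a bit string, whose length is its *memory*. The next string is an arbitrary measurable function of the time, the current string, the current column, and a free random seed independent of $H$. The output $\hat x\in\{\pm1/\sqrt n\}^n$ is a function of the last string and the seed. Its *value* is $\|H\hat x\|/\sqrt n$. The number $K$ is always fixed as $n\to\infty$.

The answer is expressed through a problem about a single spin. A *rule* consists of a filtration $\mathcal A_0\subset\dots\subset\mathcal A_K$, an $\mathcal A_K$-measurable sign $X\in\{\pm1\}$, and standard normals $g_1,\dots,g_K$, where $g_k$ is $\mathcal A_k$-measurable and independent of $\mathcal A_{k-1}$. A pair $(\sigma,\beta)\in\mathbb R_+^K\times\mathbb R_+^K$ is *admissible* if, for some rule and all $k$,

$$\beta_k=\mathbb E[Xg_k],\qquad \sum_{i\le k}\sigma_i^2\le \mathbb E\big[\mathbb E[X|\mathcal A_k]^2\big],\qquad \sum_{i\le K}\sigma_i^2=1. \tag{1}$$

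A *profile* is a pair of measurable functions $\sigma,\beta$ on $(0,K]$ whose values at $s,s+1,\dots,s+K-1$ form an admissible pair for each $s\in(0,1]$. These are the times at which the column in position $sn$ is read. Set

$$\Psi^\pm(\sigma,\beta)=\sup_{a\ge0,\ \|a\|_{L^2}\le1}\int_0^K\big(\sqrt\alpha\,\sigma a\pm\beta\bar a\big)\,dt,\qquad \bar a(t)=\Big(\int_{(t-1)_+}^t a^2\Big)^{1/2},$$

$$\xi_K^+=\sup_{\text{profiles}}\Psi^+,\qquad \xi_K^-=\inf_{\text{profiles}}\Psi^-. \tag{2}$$

We prove the following for every $\alpha>0$.

**(A) Exact values** (Lemmas 4, 6, 7). Every $K$-pass algorithm with memory $o(n^2)$ has value in $[\xi_K^--\epsilon,\ \xi_K^++\epsilon]$ w.h.p., for each $\epsilon>0$. Both $\xi_K^+$ and $\xi_K^-$ can be reached within $\epsilon$ with memory $O(n\log n)$ and $O(n^2)$ operations. The implied constants depend on $\alpha,K,\epsilon$.

**(B) Greedy is optimal in one pass** (Lemma 10). The greedy algorithms of [16] attain $\xi_1^+$ and $\xi_1^-$.

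**(C) The rate in $K$** (Lemma 11). The limit $\xi_\infty^+=\lim_K\xi_K^+$ exists, and for some $\delta_\alpha>0$ and all $K$,

$$\sqrt{1-1/K}\;\xi_\infty^+\ \le\ \xi_K^+\ \le\ \xi_\infty^+-\frac{\delta_\alpha}{K}\ \le\ \liminf_{n}\frac{\mathbb E\xi_p}{\sqrt n}-\frac{\delta_\alpha}{K}. \tag{3}$$

**(D) A bound uniform in $K$** (Lemma 9). As $\alpha\to0$, $\inf_K\xi_K^-\ge(1-o(1))\,\alpha/(4\sqrt{2\log(1/\alpha)})$.

The memory assumption cannot be relaxed to $O(n^2)$. With that much memory one can store $H$ to any fixed precision and search exhaustively.

Several lines of earlier work are close to ours.

- Sharp limits are known for online $\ell_\infty$ balancing of random vectors [10, 12], following [2]. There each sign is irrevocable, whereas here no sign need be chosen before the end.
- Our algorithm is a sequential version of the incremental message passing of Montanari [14] and El Alaoui, Montanari and Sellke [9]. The martingale in (1) and the control problem of Section 4.2 are adapted from their work.
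- Matching barriers are known for Lipschitz algorithms, from Huang and Sellke [11] and, for Gaussian projections, from Huang, Sellke and Sun (see the account in [12]). Iteration-by-iteration optimality of message passing is known for first order methods in estimation [6]. Our algorithms need be neither stable nor of first order.
- Dagan, Kur and Shamir [7] and Marsden, Sharan, Sidford and Valiant [13] prove memory lower bounds through the problem of finding approximate null vectors. Lemma 1 owes to [13] the idea that a short message cannot supply many independent informative directions. These works do not determine limiting values.

Section 2 treats the positive form and develops the tools. Section 3 applies them to the negative form. Section 4 studies one pass and many passes, and Section 5 concludes.

## 2 Positive Hopfield form

Fix an integer $L>\max(1,1/\alpha)$ and split $H$ into consecutive blocks $H_1,\dots,H_L$ of $n/L+O(1)$ columns. *Step* $j=(k-1)L+\ell$ is the $k$-th reading of block $\ell=\ell(j)$. The steps since the previous reading of that block form the set

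$$B_j=\{i\ge1:\ j-L<i<j\}.$$

An *$L$-step profile* is a profile with constant values $(\sigma_j,\beta_j)$ on each cell $((j-1)/L,j/L]$. It has $\sum_j\sigma_j^2=L$ and, by Bessel's inequality, $\sum_j\beta_j^2\le L$. For such a profile put

$$\Psi_L^\pm=\max_{a\in\mathbb R_+^{KL},\ \|a\|\le1}\ \sum_j\Big(\sqrt{\alpha/L}\,\sigma_ja_j\pm\frac{\beta_j}{L}\|a_{B_j}\|\Big).$$

Given a function $a$, let $a_j$ be its $L^2$ norm on cell $j$, with $a_j=0$ for $j\le0$. The integral of $a$ over that cell is at most $a_j/\sqrt L$, with equality for step functions. On the same cell, $|\bar a(t)-\|a_{B_j}\||\le a_j+a_{j-L}$. Hence

$$|\Psi^\pm-\Psi_L^\pm|\le2/\sqrt L. \tag{4}$$

Since $\|\bar a\|_{L^2}\le1$, the functionals $\Psi^\pm$ are Lipschitz in $(\sigma,\beta)\in L^2\times L^2$. Every profile is an $L^2$ limit of step profiles, so step profiles suffice in (2).

### 2.1 Upper-bounding the K-pass value of the positive form

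We use the following standard results. Here $I$ denotes mutual information, and $P_V$ is the orthogonal projection onto $V$.

**Theorem 1** ([4, 8]). *If $g$ is a standard Gaussian vector and $\Gamma$ is 1-Lipschitz, then $\mathbb Ee^{t(\Gamma(g)-\mathbb E\Gamma(g))}\le e^{t^2/2}$. For $b\le m$, all singular values of an $m\times b$ standard Gaussian matrix are within $\sqrt b+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.*

**Theorem 2** (Donsker–Varadhan; see [4]). *If $Z'$ has the law of $Z$ and is independent of $G$, then $\mathbb Ef(G,Z)\le I(G;Z)+\log\mathbb Ee^{f(G,Z')}$ for every measurable $f\ge0$.*

The first lemma says that, after a short message about a Gaussian matrix, the matrix still acts as a fresh one on directions that are spread out.

**Lemma 1.** *Let $G$ be an $m\times b$ standard Gaussian matrix with $b\le n$. Let $M,Z$ be finitely valued, with $I(G;M)=o(n^2)$ and $I(G;Z|M)=o(n)$. Suppose $Z$ determines a vector $u\in\mathbb R^m$ of uniformly bounded norm and a 1-Lipschitz function $\Gamma$ on $\mathbb R^b$. Assume one of the following:*

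- *$M$ is constant;*
- *$\|P_Vu\|\to0$ in probability whenever $V$ is a subspace of dimension $o(n)$ generated from $(G,M)$ and fresh randomness.*

*Then, with $g$ an independent standard Gaussian vector,*

$$\mathbb E\big|\Gamma(G^Tu)-\mathbb E_g\Gamma(\|u\|g)\big|=o(\sqrt n).$$

*Proof.* By scaling assume $\|u\|\le1$. Choose an integer $R=o(n)$ with $I(G;M)/R=o(n)$, taking $R=1$ if $M$ is constant. Draw $Z_1,\dots,Z_R$ independently from the law of $Z$ given $(G,M)$. Conditional independence gives

$$I_R:=I(G;Z_1,\dots,Z_R)\le I(G;M)+R\,I(G;Z|M)=o(Rn).$$

Let $\tilde u_r$ be the component of $u_r$ orthogonal to $u_1,\dots,u_{r-1}$, and let

$$d_r=\Gamma_r(G^T\tilde u_r)-\mathbb E_g\Gamma_r(\|\tilde u_r\|g).$$

If $G$ were independent of the $Z_r$, the vectors $G^T\tilde u_r$ would be conditionally independent Gaussians. Theorem 1 would then give $\mathbb Ee^{t\sum|d_r|}\le2^Re^{Rt^2/2}$. Applying Theorem 2 and optimizing over $t$, we get

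$$\frac1R\sum_r\mathbb E|d_r|\le\sqrt{2(I_R/R+\log2)}=o(\sqrt n).$$

If $R=1$ this is the claim. Otherwise apply the hypothesis to the span of $R$ conditionally independent copies of $u$. It gives $\max_r\mathbb E\|u_r-\tilde u_r\|^2\to0$. Replacing $\tilde u_r$ by $u_r$ changes $d_r$ by at most $(\|G\|+\sqrt b)\|u_r-\tilde u_r\|$, whose mean is $o(\sqrt n)$. ∎

Now fix a deterministic $K$-pass algorithm with memory $o(n^2)$. Let $\hat x_\ell$ be the part of its output in block $\ell$, and put $y_\ell=H_\ell\hat x_\ell/\sqrt n$. For the analysis we add one extra pass, so that there are $T=(K+1)L$ steps.

An *annotation of size $\delta$* is a sequence of messages $M_1,\dots,M_T$, with transcripts $\Pi_j=(M_1,\dots,M_j)$, such that:

- $M_j$ takes at most $e^{\delta n^2}$ values and is generated from $\Pi_{j-1}$, $H_{\ell(j)}$ and fresh randomness;
- for $j\le KL$, $M_j$ determines the memory of the algorithm after step $j$;
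- $\Pi_j$ determines a subspace $U_j\subset\mathbb R^m$ of dimension at most $\delta n$, and $U_{j-1}\subset U_j$.

For $j\le0$ let $\Pi_j$ be empty and $U_j=\{0\}$. Write $P_j=P_{U_j}$. The probability of a transcript given $H$ is a product of functions of single blocks. Therefore the blocks are independent given $\Pi_j$.

We also need to describe subspaces by finitely many bits. By the volume bound for operator norm nets of $m\times d$ frames, the $d$-dimensional subspaces have an $\eta$-net of size $(C/\eta)^{md}$ in the metric $\|P_V-P_{V'}\|$. Letting $\eta\to0$ slowly, a subspace of dimension $o(n)$ can be *rounded* with error $o(1)$ to one of $e^{o(n^2)}$ values. In the same way, a bounded vector in a known subspace of dimension $o(n)$ can be rounded to one of $e^{o(n)}$ values.

**Lemma 2.** *Every subsequence of $n$ has a further subsequence along which there are annotations of size $o(1)$ with the following property. If $1\le j\le T$ and $V$ is a subspace of dimension $o(n)$ generated from $\Pi_j$, $H_{\ell(j)}$ and fresh randomness, then*

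$$\mathbb E\|P_V(y_\ell-P_iy_\ell)\|^2\to0\qquad\text{for all }\ell\text{ and all }i\ge j. \tag{5}$$

*Proof.* This is an energy maximization argument, as in proofs of regularity lemmas. Let $e_n(\delta)$ be the supremum of $\sum_{i,\ell}\mathbb E\|P_iy_\ell\|^2$ over annotations of size $\delta$. For fixed $\delta$ such annotations exist for large $n$, and $e_n(\delta)$ is bounded.

Pass to a subsequence on which $e_n(1/r)$ converges for every integer $r$. The limits decrease to some $e_*$. By diagonalization there are annotations of size $o(1)$ whose energies tend to $e_*$. No annotations of size $o(1)$ have a larger upper limit.

Given $V$, append its rounding $V'$ to $M_j$ and replace $U_i$ by $U_i+V'$ for $i\ge j$. Generate the later messages as before. The size is still $o(1)$, and the energy grows by

$$\sum_{i\ge j}\sum_\ell\mathbb E\|P_{U_i+V'}y_\ell-P_iy_\ell\|^2.$$

This sum must therefore tend to zero. Applying $P_{V'}$ to each difference gives (5) for $V'$, and hence for $V$. ∎

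The next lemma describes the output of an arbitrary algorithm. It will serve for both forms.

**Lemma 3.** *Consider a $K$-pass algorithm with memory $o(n^2)$, and events $\mathcal E_n$ with $\limsup\mathbb P(\mathcal E_n)>0$. There are an $L$-step profile with $\beta\le\sigma$, a subsequence of $n$, and outcomes in $\mathcal E_n$ along which*

$$\frac{H\hat x}{\sqrt n}=\sum_{j\le KL}(u_j+w_j)+o(1),\qquad \|u_j\|\to\frac{\beta_j}{L},\qquad \Big|\|w_j\|-\sqrt{\alpha/L}\,\sigma_j\Big|\le\frac{2\sigma_j}{L}+o(1). \tag{6}$$

*Here $w_j\in D_j$ and $u_j\in\bigoplus_{i\in B_j}D_i$ for mutually orthogonal subspaces $D_1,\dots,D_{KL}$.*

*Proof.* Fix the seed so that the probability of $\mathcal E_n$ does not decrease. Restrict to a subsequence on which it is bounded below, and take the annotations of Lemma 2. For $j\le T$ and $\ell=\ell(j)$ define

$$D_j=U_j\cap U_{j-1}^\perp,\qquad w_j=(P_j-P_{j-1})y_\ell,\qquad u_j=(P_{j-1}-P_{j-L})y_\ell.$$

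Fix a block $G=H_\ell$ with $b$ columns, and write $j_k=(k-1)L+\ell$. By Theorem 1, the singular values of $G/\sqrt n$ are w.h.p. within $L^{-1/2}+o(1)$ of $\sqrt\alpha$. On $\mathbb R^b$ use the inner product $\langle v,v'\rangle_b=v^Tv'/b$. With $G^+$ the pseudoinverse, put

$$X=\sqrt n\,\hat x_\ell=nG^+y_\ell,\qquad X^{k}=nG^+P_{j_k}y_\ell,\qquad X^0=0,\qquad F^k=G^Tu_{j_k}.$$

These vectors have bounded $\|\cdot\|_b$ norms w.h.p. In Steps 1 and 2, all limits are in probability.

*Step 1: orthogonality.* We apply (5) three times with $i=j=j_k$.

First take $V=(\mathrm{Id}-GG^+)U_j$. It contains $v=(\mathrm{Id}-GG^+)P_jy_\ell$, and $v^T(y_\ell-P_jy_\ell)=-\|v\|^2$. Hence

$$P_{j_k}y_\ell=GX^k/n+o(1). \tag{7}$$

Next take $V=(G^+)^TG^+U_j$. This gives

$$\langle X-X^k,X^i\rangle_b\to0\qquad(i\le k). \tag{8}$$

Finally, $\Pi_{KL}$ determines $\hat x$, so for $k=K+1$ we may take $V=\operatorname{span}(y_\ell)$. Thus

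$$P_{j_{K+1}}y_\ell=y_\ell+o(1),\qquad \|X^{K+1}-X\|_b\to0. \tag{9}$$

*Step 2: Gaussian fields.* Let $j=j_k$. Let $\Xi$ be the list of vectors $(F^i,X^i)_{i<k}$, with $X$ appended if $k=K+1$. We claim that for every bounded Lipschitz $\chi$,

$$\frac1b\sum_{r\le b}\Big(\chi(F^k_r,\Xi_r)-\mathbb E_g\chi(\|u_j\|g,\Xi_r)\Big)\to0,\qquad \|F^k\|_b-\|u_j\|\to0. \tag{10}$$

The vectors $(F^i,X^i)_{i<k}$ lie in $\Lambda=G^TU_{j-L}+G^+U_{j-L}$, which has dimension $o(n)$. Let $\Lambda'$ be its rounding and let $M=(\Pi_{j-L},\Lambda')$. Then $I(G;M)=o(n^2)$.

Let $Z$ consist of $M$, $\Pi_{j-1}$, a rounding of $u_j$ inside $U_{j-1}$, and roundings of $(F^i/\sqrt n,X^i/\sqrt n)_{i<k}$ inside $\Lambda'$. On the unlikely event that the norm bounds fail, set these vectors to zero. When $k=K+1$, $Z$ also determines $X$.

The steps strictly between $j-L$ and $j$ read only other blocks. So $\Pi_{j-1}$ is independent of $G$ given $\Pi_{j-L}$. The same holds given $M$, because $\Lambda'$ is a function of $(G,\Pi_{j-L})$. Given $(M,\Pi_{j-1})$, the rest of $Z$ takes $e^{o(n)}$ values. Therefore $I(G;Z|M)=o(n)$.

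If $k=1$, then $M$ is constant. If $k>1$, write

$$u_j=(y_\ell-P_{j-L}y_\ell)-(y_\ell-P_{j-1}y_\ell).$$

Then (5) at step $j-L$ gives the second alternative in Lemma 1. Apply that lemma to $\Gamma(v)=\|v\|$ and to a constant multiple of $\Gamma(v)=b^{-1/2}\sum_r\chi(v_r,\Xi'_r)$, where $\Xi'$ is the rounded list. Removing the roundings gives (10).

*Step 3: passing to a rule.* Use a countable family of functions $\chi$ that determines probability laws. By diagonalization, choose outcomes in $\mathcal E_n$ along which (7)–(10) and the singular value bounds hold for all blocks. Pass to a further subsequence on which all norms and inner products converge, and on which the empirical law of the coordinates of $(X,(F^k,X^k)_k)$ converges weakly. We use the same letters for the limiting random variables. Set

$$\beta_{j_k}=L\lim\|u_{j_k}\|,\qquad \sigma_{j_k}=\lim\|X^k-X^{k-1}\|_b.$$

By (10), $F^k=(\beta_{j_k}/L)g_k$, where $g_k$ is standard normal and independent of $(g_i,X^i)_{i<k}$. If $\beta_{j_k}=0$, we take $g_k$ independent of everything else. Let $\mathcal A_k$ be generated by $(g_i,X^i)_{i\le k}$ for $k<K$, and by all the variables for $k=K$.

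Before the limit,

$$\langle F^k,X\rangle_b=(n/b)\,u_{j_k}^Ty_\ell=(n/b)\|u_{j_k}\|^2.$$

Products with $X$ pass to the limit, since $|X|=1$ and second moments are bounded. Hence $\mathbb E[Xg_k]=\beta_{j_k}$. For $k=K+1$, (10) makes $g_k$ independent of $X$, so $\beta_{j_{K+1}}=0$.

Let $q_k=\sum_{i\le k}\sigma_{j_i}^2$. By (8) and Fatou's lemma,

$$q_k=\lim\|X^k\|_b^2=\mathbb E[XX^k]\le\big\|\mathbb E[X|\mathcal A_k]\big\|_{L^2}\sqrt{q_k}\qquad(k\le K).$$

This is the inequality in (1). Also $q_{K+1}=1$ by (9).

For $j=j_k$, (7) gives

$$u_j+w_j=G(X^k-X^{k-1})/n+o(1).$$

Taking the inner product with $u_j$ and using the second part of (10), we get $\|u_j\|^2\le\|u_j\|\sigma_j/L+o(1)$. So $\beta_j\le\sigma_j$. Taking norms instead shows that $\|u_j+w_j\|$ is within $\sigma_j/L+o(1)$ of $\sqrt{\alpha/L}\,\sigma_j$. Together these give the bound on $\|w_j\|$ in (6).

By (9), $H\hat x/\sqrt n=\sum_{j\le T}(u_j+w_j)+o(1)$, and $u_j\to0$ in the extra pass. For each $j$ in pass $K$, replace $D_j$, $w_j$ and $\sigma_j$ by

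$$D_j\oplus D_{j+L},\qquad w_j+w_{j+L},\qquad (\sigma_j^2+\sigma_{j+L}^2)^{1/2}.$$

This removes the extra pass, preserves the estimates, and gives the last equality in (1). ∎

For a unit vector $y$, put $a_j=\|P_{D_j}y\|$. Since $\sum_ja_j\sigma_j\le\sqrt L$, (6) gives

$$y^TH\hat x/\sqrt n\le\Psi_L^++2/\sqrt L+o(1), \tag{11}$$

uniformly in $y$. The outcome of this subsection is the following.

**Lemma 4.** *A $K$-pass algorithm with memory $o(n^2)$ has w.h.p. value at most $\sup\Psi^++5/\sqrt L$, where the supremum is over $L$-step profiles with $\beta\le\sigma$. In particular, its value is w.h.p. at most $\xi_K^++\epsilon$ for every $\epsilon>0$.*

*Proof.* Otherwise apply Lemma 3 to the event that the bound fails. Then (11) and (4) give a contradiction. ∎

### 2.2 Lower-bounding the K-pass value of the positive form

Fix an $L$-step profile, not necessarily with $\beta\le\sigma$. Let $\theta_j\in\mathbb R^{KL}$ be supported on $B_j$ with $\|\theta_j\|\le1$, and put

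$$r(\theta)=\sqrt{\alpha/L}\,(\sigma_j)_{j\le KL}+\frac1L\sum_j\beta_j\theta_j.$$

**Lemma 5.** *There is a $K$-pass algorithm with memory $O(n\log n)$ and $O(n^2)$ operations whose value is w.h.p. within $2/L$ of $\|r(\theta)\|$.*

*Proof.* Mixing $g_k$ with an independent normal shows that admissibility survives decreasing any $\beta_k$. So we may assume $\|\theta_j\|=1$ for $j\ge2$.

*Step 1: preparing the rules.* Consider the rule of one block. Let $d_1=\mathbb E[X|\mathcal A_1]$, and let $d_2,\dots,d_K$ be the subsequent martingale differences. By (1), the law $(\sigma_k^2)$ on $\{1,\dots,K\}$ stochastically dominates the law $(\mathbb Ed_k^2)$. So there are random indices $\tau_i\ge i$, independent of the rule, with

$$\sum_i\mathbb P(\tau_i=k)\,\mathbb Ed_i^2=\sigma_k^2.$$

Put $\zeta_k=\sigma_k^{-1}\sum_i1_{\{\tau_i=k\}}d_i$. If $\sigma_k=0$, let $\zeta_k$ be an independent symmetric sign. The $\zeta_k$ are orthonormal, $X=\sum_k\sigma_k\zeta_k$, and $g_k$ is independent of $(g_i,\zeta_i)_{i<k}$.

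By sampling successively from conditional laws, we can realize $\zeta_k$ as a function of $g_1,\dots,g_k$ and an independent standard Gaussian $\omega\in\mathbb R^K$. Approximate these functions in $L^2$ by bounded, continuous, piecewise linear ones, and apply Gram–Schmidt in the order of $k$. For any $\eta>0$ this gives orthonormal bounded Lipschitz functions $f_k(g_1,\dots,g_k,\omega)$ with $\|f_k-\zeta_k\|_{L^2}\le\eta$.

*Step 2: the algorithm.* Each column $i$ receives its own independent copy $\omega_i$. The algorithm builds orthonormal vectors $e_0,e_1,\dots$ in $\mathbb R^m$, with $e_0$ fixed. Let $v_1=e_0$, and let $v_j=\sum_{i\in B_j}\theta_{ji}e_i$ for $j\ge2$.

During step $j=j_k$, for each column $h_i$ of the current block, it computes and stores

$$g_{k,i}=h_i^Tv_j,\qquad z_{k,i}=f_k(g_{1,i},\dots,g_{k,i},\omega_i).$$

It also accumulates $s_j=H_\ell z_k/n$. At the end of the block, $e_j$ is the normalized component of $s_j$ orthogonal to $e_0,\dots,e_{j-1}$. The output is

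$$\hat x_i=\operatorname{sign}\Big(\sum_k\sigma_{j_k}z_{k,i}\Big)\Big/\sqrt n.$$

*Step 3: analysis.* We use Gaussian conditioning as in [3]. Given the products computed so far, each block is a fresh Gaussian matrix between the orthogonal complements of its earlier left and right multipliers.

For $i<k$, the vectors $v_{j_i}$ and $H_\ell z_i$ lie in $\operatorname{span}(e_0,\dots,e_{j-L})$, so they are orthogonal to $v_j$. Hence $H_\ell^Tv_j$ is a fresh standard Gaussian vector minus its projection on $\operatorname{span}(z_1,\dots,z_{k-1})$. The norm of that projection is bounded in probability. The Lipschitz property and the law of large numbers now give

$$\langle z_k,z_i\rangle_b\to1_{\{i=k\}},\qquad \langle z_k,g_i\rangle_b\to\mathbb E[f_kg_i]\qquad(i\le k).$$

So $z_k$ is within $o(\sqrt n)$ of its component $z_k^\perp$ orthogonal to the earlier $z_i$. On the complement of $v_{j_1},\dots,v_{j_k}$, the vector $H_\ell z_k^\perp/\|z_k^\perp\|$ is fresh Gaussian. This fresh part has norm $(1+o(1))\sqrt m$, and its projection on the earlier $e_i$ is bounded in probability. Therefore

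$$s_j=\sqrt{\alpha/L}\;e_j+\frac1L\sum_{i\le k}\mathbb E[f_kg_i]\,v_{j_i}+o(1).$$

We have $\mathbb E[f_kg_i]=0$ for $i>k$. Also $\sum_k\sigma_{j_k}f_k$ is within $O(\eta)$ in $L^2$ of the sign $X$, so the final rounding changes $H\hat x/\sqrt n$ by $O(\eta)+o(1)$. Summing, we obtain

$$H\hat x/\sqrt n=\sum_j\Big(\sqrt{\alpha/L}\,\sigma_je_j+\frac{\beta_j}{L}v_j\Big)+O(\eta)+o(1).$$

The term containing $v_1$ has norm at most $1/L$, and the rest of the sum has norm $\|r(\theta)\|$. Choose $\eta$ small.

The algorithm stores $O(n)$ numbers and spends $O(m)$ operations per column. It has a bounded number of steps, and w.h.p. its normalizing factors are bounded away from zero. Arithmetic errors are thus amplified at most polynomially, and $O(\log n)$ bits per number suffice. ∎

**Lemma 6.** *For every $\epsilon>0$, some $K$-pass algorithm with memory $O(n\log n)$ and $O(n^2)$ operations has value at least $\xi_K^+-\epsilon$ w.h.p. Moreover, $\xi_K^+$ is the supremum of $\Psi^+$ over step profiles with $\beta\le\sigma$.*

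*Proof.* We have $\max_\theta\|r(\theta)\|=\max_{\|a\|\le1}\max_\theta a^Tr(\theta)=\Psi_L^+$. The first claim follows from Lemma 5 and (4), with $L$ large. The second follows by applying Lemma 4 to these algorithms. ∎

## 3 Negative Hopfield form

### 3.1 The K-pass value of the negative form

In Lemma 3, test $H\hat x$ against $y=\sum_ja_jw_j/\|w_j\|$, where $a\ge0$ and $\|a\|\le1$, omitting terms with $w_j=0$. We have $\|y\|\le1$, $y^Tw_j=a_j\|w_j\|$ and $|y^Tu_j|\le\|a_{B_j}\|\|u_j\|$. Hence

$$\|H\hat x\|/\sqrt n\ge\Psi_L^--2/\sqrt L-o(1). \tag{12}$$

In the other direction, $a^Tr(\theta)$ is affine in each variable on compact convex sets. The minimax theorem gives

$$\min_\theta\|r(\theta)\|=\max_{\|a\|\le1}\min_\theta a^Tr(\theta)=\Psi_L^-. \tag{13}$$

**Lemma 7.** *Let $\epsilon>0$. Every $K$-pass algorithm with memory $o(n^2)$ has value at least $\xi_K^--\epsilon$ w.h.p. Some $K$-pass algorithm with memory $O(n\log n)$ and $O(n^2)$ operations has value at most $\xi_K^-+\epsilon$ w.h.p.*

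*Proof.* Take $L$ large. If the first claim fails, apply Lemma 3 to the failure event; then (12) and (4) give a contradiction. For the second claim, apply Lemma 5, (13) and (4) to a nearly optimal step profile. ∎

### 3.2 Lower-bounding the value for all K

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set $\psi(\eta)=2\varphi(\Phi^{-1}(\eta/2))$. This function is increasing and concave on $[0,1]$. It satisfies $\psi(1)=\sqrt{2/\pi}$, and $\psi(\eta)\sim\eta\sqrt{2\log(1/\eta)}$ as $\eta\to0$.

**Lemma 8.** *Let $X$ be a sign and $g$ a standard normal independent of a $\sigma$-field $\mathcal A$. If $\mathbb E[\mathbb E[X|\mathcal A]^2]\ge1-\eta$ with $\eta\in[0,1]$, then $\mathbb E[Xg]\le\psi(\eta)$.*

*Proof.* Let $Y=\operatorname{sign}\mathbb E[X|\mathcal A]\in\{\pm1\}$. Then $\mathbb P(X\ne Y)=(1-\mathbb E|\mathbb E[X|\mathcal A]|)/2\le\eta/2$. Also

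$$\mathbb E[Xg]=\mathbb E[(X-Y)g]=2\,\mathbb E[1_{\{X\ne Y\}}(-Yg)].$$

The variable $-Yg$ is standard normal. Among events of a given probability, its integral is largest over an upper tail. ∎

Apply this to a normalized linear combination of $g_{l+1},\dots,g_K$. Every admissible pair then satisfies

$$\Big(\sum_{k>l}\beta_k^2\Big)^{1/2}\le\psi\Big(\sum_{k>l}\sigma_k^2\Big)\qquad(0\le l\le K). \tag{14}$$

**Lemma 9.** *For every $K$ and $\alpha$,*

$$\xi_K^-\ge\sup_{0<\eta\le1}\big(\sqrt{\alpha\eta}-\psi(\eta)\big).$$

*As $\alpha\to0$, the right side is at least $(1-o(1))\,\alpha/(4\sqrt{2\log(1/\alpha)})$.*

*Proof.* Given a profile, choose $t_0$ with $\int_{t_0}^K\sigma^2=\eta$, and take $a=\sigma1_{\{t>t_0\}}/\sqrt\eta$. Then $\int\sigma a=\sqrt\eta$. Also $\bar a$ vanishes up to $t_0$, and $\sum_k\bar a(s+k-1)^2\le1$ for each $s$. Cauchy–Schwarz, (14) and Jensen's inequality in $s$ give $\int\beta\bar a\le\psi(\eta)$. For the last claim take $\eta=\alpha/(8\log(1/\alpha))$. ∎

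The choice $\eta=1$ gives the expression $\sqrt\alpha-\sqrt{2/\pi}$ of [16]. Smaller $\eta$ separates algorithms from the ground state.

Indeed, Turner, Meka and Rigollet [19] show that if $m\to\infty$ and $m=o(n)$, then w.h.p. some $X\in\{\pm1\}^n$ has $\|HX\|_\infty\le(1+o(1))\sqrt{\pi n/2}\;2^{-n/m}$. By concentration of $\xi_n$ and a diagonal argument,

$$\limsup_n\mathbb E\xi_n/\sqrt n\le2\sqrt\alpha\;2^{-1/\alpha}$$

for all sufficiently small fixed $\alpha$. The bound of Lemma 9 exceeds this by a factor exponential in $1/\alpha$.

## 4 Algorithmic aspects: the number of passes

### 4.1 One pass

Let $\mu=\sqrt{2/\pi}$. For $K=1$ the admissible pairs are $\sigma=1$, $0\le\beta\le\mu$. With $A(t)=\int_0^ta^2$, formula (2) becomes

$$\xi_1^\pm=\sup_{a\ge0,\ A(1)\le1}\int_0^1\big(\sqrt\alpha\,a\pm\mu\sqrt A\big)\,dt.$$

Define $\rho=\rho_\pm(t)$ by $\int_0^{\rho}2u\,(\alpha\pm2\mu u)^{-1}du=t$, so that $\rho'=\alpha/(2\rho)\pm\mu$. Where $A>0$,

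$$(\rho\sqrt A)'=\frac{\alpha\sqrt A}{2\rho}+\frac{\rho a^2}{2\sqrt A}\pm\mu\sqrt A\ \ge\ \sqrt\alpha\,a\pm\mu\sqrt A.$$

Equality holds for $A(t)=\exp(-\int_t^1\alpha/\rho^2)$. This choice has $A(0)=0$, because $\rho^2\sim\alpha t$ near zero. Integrating gives $\xi_1^\pm=\rho_\pm(1)$.

**Lemma 10.** *The number $\xi_1^\pm$ is the unique positive solution $\rho$ of*

$$\pm\sqrt{\frac\pi2}\,\rho-\frac{\pi\alpha}{4}\log\Big(1\pm\sqrt{\frac8\pi}\,\frac\rho\alpha\Big)=1.$$

*The values of the two greedy algorithms of [16] converge in probability to $\xi_1^+$ and $\xi_1^-$. They are therefore asymptotically optimal among one-pass algorithms with memory $o(n^2)$.*

*Proof.* The equation comes from evaluating the integral that defines $\rho_\pm(1)$.

For the greedy algorithms we use the recursion of [16] and supply the concentration assumed there. Let $r_i$ be the squared norm of the signed sum of the first $i$ columns. Its increment has conditional mean $m\pm2\mu\sqrt{r_{i-1}}$ and conditional variance $O(r_{i-1}+m)$. Since $r_i\le n\|H\|^2$, the martingale part of $r_{\lfloor nt\rfloor}/n^2$ has variance $O(1/n)$, and the drift is bounded w.h.p.

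By Doob's inequality the paths are tight, and every limit solves $r'=\alpha\pm2\mu\sqrt r$ with $r(0)=0$. Separation of variables shows that the only solution is $\rho_\pm^2$. ∎

At $\alpha=1$ we get $\xi_1^+\approx1.589$ and $\xi_1^-\approx0.554$. The eigenvector algorithm of [16] has the slightly larger guarantee $\sqrt{8/\pi}\approx1.596$. Even this small improvement cannot be obtained in one pass with memory $o(n^2)$.

### 4.2 Many passes for the positive form

We compare $\xi_K^+$ with a problem in continuous time. A *continuous rule* consists of a filtration $(\mathcal B_\tau)_{0\le\tau\le1}$, a Brownian motion $W$ for it, a $\mathcal B_1$-measurable sign $X$, and nonnegative functions $c,f\in L^2[0,1]$ with

$$\mathbb E[XW_\tau]=\int_0^\tau c,\qquad \int_0^\tau f^2\le\mathbb E\big[\mathbb E[X|\mathcal B_\tau]^2\big],\qquad \int_0^1f^2=1.$$

Let $\mathcal C$ be the closure in $L^2\times L^2$ of the set of such pairs $(c,f)$. Put

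$$\mathcal J(c,f)=\int_0^1(c+\sqrt\alpha f),\qquad J=\sup_{\mathcal C}\mathcal J\le\sqrt\alpha+\sqrt{2/\pi}.$$

The following operations preserve $\mathcal C$.

- **Mixing.** A coin tossed at time zero combines two pairs into $\big((1-\theta)c+\theta\tilde c,\ \sqrt{(1-\theta)f^2+\theta\tilde f^2}\big)$.
- **Time change.** An increasing $C^1$ diffeomorphism $\phi$ of $[0,1]$ gives $\sqrt{\phi'}\,(c\circ\phi,f\circ\phi)$. Use the filtration $\mathcal B_{\phi(\tau)}$ and the Brownian motion $\int(\phi')^{-1/2}dW_{\phi}$.
- **Rearrangement.** The function $f$ may be replaced by its nondecreasing rearrangement, since this does not increase $\int_0^\tau f^2$.

After a time change, $\mathcal J$ equals $\int(c+\sqrt\alpha f)\sqrt{(\phi^{-1})'}$. Optimizing over $\phi$ gives $\|c+\sqrt\alpha f\|_{L^2}\le J$. Hence

$$\|c+\sqrt\alpha f-J\|_{L^2}^2\le2J\,\big(J-\mathcal J(c,f)\big). \tag{15}$$

Lemma 8, applied to the normalized integral $\int_\tau^1c\,dW$, gives

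$$\|c\|_{L^2[\tau,1]}\le\psi\Big(\int_\tau^1f^2\Big)\qquad\text{on }\mathcal C. \tag{16}$$

#### 4.2.1 From continuous rules to profiles

Let $K\ge2$, $h=1/(K-1)$ and $I_t=[(t-1)_+h,\ th]$. Given a continuous rule, continue $W$ independently past time 1, and extend $c$ and $f$ by zero. For $t=s+k-1$, let $\mathcal A_k=\mathcal B_{th}$ and let $g_k$ be the normalized increment of $W$ over $I_t$. Then

$$\sigma(t)=\Big(\int_{I_t}f^2\Big)^{1/2},\qquad \beta(t)=|I_t|^{-1/2}\int_{I_t}c$$

is a profile. With $a=K^{-1/2}$, Cauchy–Schwarz gives

$$\sqrt\alpha\,\sigma a+\beta\bar a\ge(Kh)^{-1/2}\int_{I_t}(c+\sqrt\alpha f).$$

Each $\tau\in(0,1)$ belongs to $I_t$ for a unit interval of times $t\in(0,K]$. Integrating, we obtain

$$\xi_K^+\ge\sqrt{1-1/K}\;J. \tag{17}$$

#### 4.2.2 From profiles to continuous rules

By Lemma 6 and continuity, in computing $\xi_K^+$ we may use step profiles with $\beta\le\sigma$, and continuous $a>0$ with $\|a\|_{L^2}=1$. Fix such a choice. Let $A(t)=\int_0^{t_+}a^2$ and $t_\tau=A^{-1}(\tau)$. Put $\nu=\beta/\bar a$ on $(0,K]$, and $\nu=0$ afterwards.

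Choose $s\in(0,1]$ uniformly at time zero and take the rule attached to $s$. Set $\tau_k=A(s+k-1)$ for $0\le k\le K$. Construct $W$ with increment $\sqrt{\tau_k-\tau_{k-1}}\,g_k$ on $[\tau_{k-1},\tau_k]$. Fill in these intervals with independent Brownian bridges, and continue independently after $\tau_K$. Let the filtration reveal $W$ continuously and reveal $\mathcal A_k$ at time $\tau_k$. Since $g_k,\dots,g_K$ are jointly independent of $\mathcal A_{k-1}$, $W$ is a Brownian motion for this filtration.

Define

$$c(\tau)=\int_{t_\tau}^{t_\tau+1}\nu,\qquad f(\tau)=\frac{\sigma(t_\tau)}{a(t_\tau)},\qquad S(\tau)=\int_{t_\tau}^{t_\tau+1}\nu(t)^2\big(\tau-A(t-1)\big)\,dt.$$

Then $\mathbb E[XW_\tau]=\int_0^\tau c$. Given $s$, and for $\tau\in[\tau_{k-1},\tau_k)$, the variables $\mathbb E[X|\mathcal A_{k-1}]$ and $W_\tau-W_{\tau_{k-1}}$ are orthogonal and $\mathcal B_\tau$-measurable. Bessel's inequality and (1), averaged over $s$, give

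$$\mathbb E\big[\mathbb E[X|\mathcal B_\tau]^2\big]\ge\int_0^{t_\tau}\sigma^2+S(\tau)=\int_0^\tau f^2+S(\tau). \tag{18}$$

So $(c,f)\in\mathcal C$. By Fubini's theorem,

$$\mathcal J(c,f)=\int_0^K(\sqrt\alpha\,\sigma a+\beta\bar a),\qquad\text{and hence}\qquad \xi_K^+\le J. \tag{19}$$

The surplus $S$ in (18) measures information that has become available but cannot be used until a column is read again. A continuous rule can use it at once. Put

$$Y(\tau)=\int_{t_\tau}^{t_\tau+1}\nu^2,\qquad \tilde f(\tau)^2=\frac{\sigma(t_\tau)^2-\beta(t_\tau)^2}{a(t_\tau)^2}+Y(\tau).$$

Fubini's theorem gives $\int_0^\tau Y=\int_0^{t_\tau}\beta^2+S(\tau)$. Since $S(1)=0$, we conclude from (18) that

$$\int_0^\tau\tilde f^2=\int_0^\tau f^2+S(\tau),\qquad (c,\tilde f)\in\mathcal C,\qquad \int_0^1Y\le1. \tag{20}$$

#### 4.2.3 The continuous optimizer

*Existence and monotonicity.* Let $(c_i,f_i)$ be a maximizing sequence. By (15), $c_i+\sqrt\alpha f_i\to J$ in $L^2$. Since $c_i\ge0$, the functions $f_i^2$ are uniformly integrable. For $u,v\ge0$, not both zero,

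$$\sqrt{\frac{u^2+v^2}{2}}-\frac{u+v}{2}\ge\frac{(u-v)^2}{5(u+v)}.$$

Mixing two terms of the sequence with $\theta=1/2$ and applying Cauchy–Schwarz shows that $(f_i)$ is Cauchy in $L^1$. It therefore converges in $L^2$, and so does $(c_i)$. As this holds for every maximizing sequence, there is a unique maximizer $(c_*,f_*)$. It satisfies

$$c_*+\sqrt\alpha f_*=J.$$

By uniqueness and rearrangement, $f_*$ is nondecreasing.

*The first order condition.* Mix the maximizer with any $(c,f)\in\mathcal C$ and let $\theta\downarrow0$. The difference quotients are monotone by concavity, so we may differentiate under the integral. The choice $(c,f)=(0,1)$, given by a constant $X$, shows that $f_*>0$ almost everywhere, since otherwise the derivative is $+\infty$. With $\lambda=\sqrt\alpha/(2f_*)\ge\alpha/(2J)$, the general choice gives

$$\mathcal J(c,f)+\int\lambda(f-f_*)^2=\int\big(c+\lambda f^2+\lambda f_*^2\big)\le J. \tag{21}$$

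*Absolute continuity.* We use the method of difference quotients. Let $I\subset(0,1)$ be a compact interval, and let $\chi\in C_c^\infty(0,1)$ equal 1 near $I$. Apply the time change $\phi(\tau)=\tau+h\chi(\tau)$ to the maximizer. The new value is $J\int\sqrt{1+h\chi'}=J-O(h^2)$. So (21) yields

$$\int_I\big(f_*(\tau+h)-f_*(\tau)\big)^2d\tau=O(h^2).$$

Hence $f_*$ has a locally square integrable weak derivative. Both $f_*$ and $\lambda$ are thus locally absolutely continuous on $(0,1)$. Put $\gamma=-\lambda'\ge0$.

*The optimizer is not constant.* If it were, then $f_*=1$ and $c_*=J-\sqrt\alpha\ge\xi_1^+-\sqrt\alpha>0$. Inequality (16) would give $c_*\sqrt\eta\le\psi(\eta)$, which fails for small $\eta$.

It follows that $\gamma>0$ on a set of positive measure. At such points $f_*<\sup f_*\le J/\sqrt\alpha$, so $c_*>0$. We can therefore fix $\kappa\in(0,1)$, with $1/\kappa$ an integer, and a set $\Omega\subset(0,1)$, both depending only on $\alpha$, such that

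$$|\Omega|\ge4\kappa,\qquad \gamma\ge\kappa\ \text{ and }\ c_*\ge3\kappa\ \text{ on }\Omega. \tag{22}$$

#### 4.2.4 The loss from K passes

Return to the functions of Section 4.2.2, and let $\Delta=J-\mathcal J(c,f)$. Since $\lambda(\tau)=\lambda(1-)+\int_\tau^1\gamma$, Tonelli's theorem and (20) give

$$\int\lambda\tilde f^2=\int\lambda f^2+\int\gamma S.$$

Applying (21) to $(c,\tilde f)$, we obtain

$$\Delta\ge\int\lambda(f-f_*)^2+\int\gamma S. \tag{23}$$

Together with (15) and $\lambda\ge\alpha/(2J)$, this yields $\|c-c_*\|_{L^2}^2\le8J\Delta$.

Suppose $\Delta\le\kappa^3/(8J)$. Remove from $\Omega$ the following three sets, each of measure at most $\kappa$:

- the set where $|c-c_*|>\kappa$;
- the set where $Y>1/\kappa$;
- the union of the intervals $[A(i\kappa^3),\ A(i\kappa^3)+\kappa^4/K]$ over integers $0\le i<K/\kappa^3$.

What remains has measure at least $\kappa$. For $\tau$ in it, Cauchy–Schwarz gives

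$$\int_{t_\tau}^{t_\tau+1-\kappa^3}\nu\ \ge\ c(\tau)-\sqrt{\kappa^3Y(\tau)}\ \ge\ \kappa.$$

So the integral of $\nu^2$ over the same range is at least $\kappa^2$.

For $t$ in this range, $t-1$ is at most the largest multiple of $\kappa^3$ not exceeding $t_\tau$. Since $\tau$ avoids the third set, $\tau-A(t-1)\ge\kappa^4/K$. Thus $S(\tau)\ge\kappa^6/K$, and (22) and (23) give $\Delta\ge\kappa^8/K$. In all cases,

$$\Delta\ge\frac{\delta_\alpha}{K},\qquad \delta_\alpha=\min\Big(\kappa^8,\ \frac{\kappa^3}{8J}\Big). \tag{24}$$

The results of this subsection combine as follows.

**Lemma 11.** *For every $\alpha>0$, $\xi_K^+\to\xi_\infty^+=J$, and (3) holds for all $K\ge1$. In particular, $\delta_\alpha/K\le\xi_\infty^+-\xi_K^+\le J/K$. Every $K$-pass algorithm with memory $o(n^2)$ satisfies*

$$\liminf_{n\to\infty}\frac{\mathbb E\xi_p-\mathbb E\|H\hat x\|}{\sqrt n}\ge\frac{\delta_\alpha}{K}.$$

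*Proof.* The bounds in terms of $J$ are (17), which is trivial for $K=1$, and (19) combined with (24). The algorithms of Lemma 6 output feasible points, so $\liminf\mathbb E\xi_p/\sqrt n\ge\sup_K\xi_K^+=J$. The last claim follows from Lemma 4 and the uniform integrability of $\|H\|/\sqrt n$. ∎

The sign constraint enters this lower bound through (16), which forces $f_*$ to vary. For comparison, when $x$ ranges over the whole unit sphere, the Lanczos iteration has limiting error $O(1/K^2)$. Lemma 11 shows that this acceleration is unavailable for the positive Hopfield form with subquadratic memory.

## 5 Conclusion

For Gaussian patterns and each fixed number of passes, we determined the best limiting value that subquadratic memory allows for both Hopfield forms. Increasing the memory from order $n\log n$ to any $o(n^2)$ gains nothing. In one pass, the greedy bounds of [16] cannot be improved. Further passes improve the positive form at the exact rate $1/K$. At small load, no fixed number of passes brings the negative form near its ground state.

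Several questions are not settled here. We have not proved that $\xi_\infty^+$ equals the ground state energy, and the constant $\delta_\alpha$ is not explicit. The proofs also keep $K$ fixed and use the same column order in every pass. Allowing $K$ to grow with $n$ would require a quantitative form of Lemma 2.

## References

[1] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat. Free energy of the Hopfield model. arXiv:2611.03306.

[2] N. Bansal and J. Spencer. On-line balancing of random inputs. *Random Structures & Algorithms*, 57, 2020.

[3] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] F. Camilli, P. Contucci, and E. Mingione. The solution of the Hopfield model with Gaussian patterns. arXiv:2610.32618.

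[6] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[7] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019. arXiv:1902.03498.

[8] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[9] A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 49, 2021.

[10] C. Fiedler, J. Jackson, D. Lacker, and J. Niles-Weed. The mean-field limit of online stochastic vector balancing. arXiv:2605.14149.

[11] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.

[12] S. Jo and T. Lee. Exact universality of online discrepancy. arXiv:2610.00103.

[13] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

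[14] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

[15] OpenAI. All-temperature pressure for orthogonally invariant Ising spin glasses. Preprint, github.com/openai/math, 2026.

[16] M. Stojnic. Bounding ground state energy of Hopfield models. arXiv:1306.3764.

[17] M. Stojnic. Lifting/lowering Hopfield models ground state energies. arXiv:1306.3975.

[18] M. Stojnic. Studying Hopfield models via fully lifted random duality theory. arXiv:2312.00071.

[19] P. Turner, R. Meka, and P. Rigollet. Balancing Gaussian vectors in high dimension. *COLT*, 2020.
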